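# How Many Bits Do Two Layers Need? The Optimal Dimension–Precision Tradeoff for Induction Heads on Any-Order Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional $k$-gram is the estimator computed by a $k$th-order induction head. Ekbote et al. showed that a two-layer, single-head transformer represents it on sequences of length $T$ over $S$ symbols, using embedding dimension $6S+3$ and $O(k+\log T)$ bits of precision. We determine how far these costs can be reduced. For every $m\le k$, the same architecture, with one MLP sublayer, succeeds with dimension $S+3m+2$ and $O(\log T+(k\log S)/m)$ bits. For $k\ge5$ and $T\ge3k^2S$ we prove a matching lower bound: at every dimension $d\ge2S+3$, the optimal precision is $\Theta(\log T+(k\log S)/d)$. The linear dependence on $k$ comes from requiring both two layers and correctness on every input. On any fixed source, dimension $S+5$ and $O(\log T)$ bits suffice with high probability, for every $k$. With $2L$ layers, dimension $S+6L+1$ and $O(Lk^{1/L}\log T)$ bits suffice on every input.

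## 1 Introduction

> *"There's plenty of room at the bottom."* (Richard Feynman, 1959)

An induction head predicts the next token by finding earlier occurrences of the current context and copying what followed them [15]. Markov chains give a precise setting for this form of in-context learning. On a chain of order $k$, a head that matches $k$ tokens computes the conditional $k$-gram, the empirical estimate of the transition law [2, 7, 14].

The depth needed for this task is well understood. Small one-layer transformers fail [18]. Two layers suffice with $k$ heads [14, 16], and three layers suffice with one head each [16]. Ekbote et al. [8] then showed that two single-head layers are enough.

These single-head constructions write the whole context into the ternary digits of a few numbers, so their precision grows linearly with $k$. The $k$-head construction has logarithmic precision, but dimension of order $kS$. Either way, each position holds at least order $kS$ bits. This leads to our question.

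> **How much dimension and precision does a two-layer transformer need to represent the conditional $k$-gram?**

**Main Contributions.**

1. We give a two-layer, single-head construction with dimension $S+3m+2$ and precision $O(\log T+(k\log S)/m)$, for any $m\le k$. It improves the dimension, the precision and the MLP depth of [8] simultaneously (Sec. 4).
2. We prove that this tradeoff is optimal. On long enough sequences, every two-layer transformer with $H$ heads, dimension $d$ and precision $p$ needs $Hdp=\Omega(k\log S+S\log T)$ (Sec. 4).
3. We show two ways around the lower bound. A small failure probability removes the dependence on $k$ (Sec. 3). Four layers reduce it to $\sqrt k$, and $2L$ layers reduce it to $k^{1/L}$ (Sec. 5).

**Comparison with earlier constructions.** We use the architecture of [8], so the rows of Table 1 are directly comparable.

| Work | Layers | Heads | Dimension | Precision |
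|---|---|---|---|---|
| Rajaraman et al. [16] | 2 | $k$ | $(k+2)S+k+1$ | $O(\log T)$ |
| Rajaraman et al. [16] | 3 | 1 | $O(S)$ | $O(\log T+k)$ |
| Ekbote et al. [8] | 2 | 1 | $6S+3$ | $O(\log T+k)$ |
| **Thm. 3** | 2 | 1 | $S+3m+2$ | $O(\log T+\frac km\log S)$ |
| **Thm. 2** (probability $1-1/T$) | 2 | 1 | $S+5$ | $O(\log T)$ |
| **Thm. 6** | $2L$ | $\le2$ | $S+6L+1$ | $O(Lk^{1/L}\log T)$ |

*Table 1: Representing the conditional $k$-gram with error $O(1/T)$.*

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_{i:j}=(x_i,\dots,x_j)$, and $e_s$ for a standard basis vector. The logarithm $\log$ is binary and $\ln$ is natural. Throughout, $2\le S\le T$ and $1\le k\le T$. All implied constants are absolute.

### 1.1 Related Work

The closest works are [8, 16]. From them we take the idea of writing a context as the digits of a number, normalizing it, and matching by cosine similarity. Our first layer is different. D'Angelo et al. [6] recently represented smoothed $k$-gram estimators, using $k$ first-layer heads. Jelassi et al. [9] use $n$-gram lookup to make transformers copy strings.

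Splitting a softmax between two communicating players is a standard route to lower bounds [1, 17, 18]. Chakrabarti et al. [4] use it to find exact precision thresholds for string equality in one layer. Two layers of logarithmic size can already test equality at a known alignment [1], so our lower bound has to use many candidate alignments. It combines two earlier ideas: fixing the first-layer messages of a causal transformer by pigeonhole, as in Chen et al. [5], and counting in the asymmetric membership problem, as in Miltersen et al. [13].

We also use two classical string techniques: random fingerprints [3, 11] in Sec. 3, and the recursive naming of Karp, Miller and Rosenberg [10] in Sec. 5.

## 2 Background

### 2.1 Markov Processes and the Conditional $k$-gram Model

Let $x_{0:T}\in[S]^{T+1}$. For $k\le i\le T+1$, the *context* of position $i$ is $x_{i-k:i-1}$. In a $k$th-order Markov chain, the law of $x_i$ given the past depends only on this context.

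**Definition 1 (Conditional $k$-gram).** Let $\mathcal I$ be the set of positions $i\in\{k,\dots,T\}$ that have the same context as $T+1$. The sequence is *admissible* if $\mathcal I\neq\emptyset$, and then
$$\hat\pi_k=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}e_{x_i}.$$

As in [8], nothing is required on other sequences.

### 2.2 Transformer Model

**Definition 2 (Transformer, following [8]).** Position $n$ holds a residual vector $y_n\in\mathbb R^d$, initially $\mathrm{Emb}(x_n)$. Each layer consists of an attention sublayer followed by zero or more MLP sublayers. Each attention head adds to $y_n$ the vector
$$\sum_{i=0}^n\mathrm{att}_{n,i}\,\big(W_Vy_i+\mathbf p^V_{n-i}\big),\qquad \mathrm{att}_{n,i}=\mathrm{softmax}_i\big\langle W_Ky_i+\mathbf p^K_{n-i},\,W_Qy_n\big\rangle .$$
An MLP sublayer maps $y$ to $y+\mathrm{LN}(\mathrm{ReLU}(Wy+b))$, where $\mathrm{LN}(v)=v/\|v\|_2$ and $\mathrm{LN}(0)=0$. The output is $\mathrm{ReLU}(W_oy_T+b_o)$.

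These forms of the normalization and the MLP are the ones in Apps. A.1 and B.1 of [8].

Our notion of precision covers activations as well as parameters. In the spirit of [19], the answer must be correct whichever way the rounding falls.

**Definition 3 (Precision).** The *intermediate numbers* of a forward pass are the entries of the residual vectors, queries, keys, values, scores, attention weights, head outputs, MLP pre-activations and logits. In a *$p$-bit run*, each of them receives an arbitrary error of size at most $2^{-p}$ when it is computed.

A transformer *represents the conditional $k$-gram with $p$ bits and error $\varepsilon$* on a set $X$ of admissible sequences if:

- its parameters are multiples of $2^{-p}$ in $[-2^p,2^p]$;
- in every $p$-bit run on every input in $X$, all intermediate numbers lie in $[-2^p,2^p]$ and the output is within $\varepsilon$ of $\hat\pi_k$ in $\ell_\infty$.

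Unless stated otherwise, $\varepsilon=1/T$ and $X$ contains all admissible sequences.

## 3 Warm Up: Logarithmic Precision on Any Fixed Source

We first recall the result to be improved.

**Theorem 1 (Theorem 3 and Remark 2 of Ekbote et al. [8]).** *A two-layer, single-head transformer of dimension $6S+3$, with three MLP sublayers, computes the conditional $k$-gram to error $O(1/T)$ using $O(k+\log T)$ bits per parameter.*

In that construction, the attention weights encode lags and the values encode symbols. The head therefore applies one filter to the sequence. Matching needs two filters, one for the key and a shifted one for the query. The MLP obtains the second by removing the leading ternary digit from the first, which relies on exponentially growing weights.

We exchange the two roles: *the attention weights encode symbols and the values encode lags*. One head can then apply any number of arbitrary filters. A random filter gives our first result.

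**Theorem 2 (Order-independent precision).** *Let $\mathcal D$ be any distribution on admissible sequences, and let $0<\delta<1$. There is a two-layer, single-head transformer of dimension $S+5$, with one MLP sublayer, that represents the conditional $k$-gram with $O(\log(T/\delta))$ bits on a set of $\mathcal D$-probability at least $1-\delta$.*

**Remark 1.** The distribution may be any mixture of Markov chains, conditioned on admissibility. The proof draws the weights at random from a law that does not depend on $\mathcal D$.

*Proof sketch.* Encode the context of position $i$ as $h_i=\sum_{j=1}^kc_jx_{i-j}$, and put $c_0=c_{k+1}=0$.

**Layer One.** Give position $i$ the score $\ln x_i$, and restrict attention to lags $0,\dots,k$. Lag $j$ then has weight $x_{n-j}/Z_n$, where $Z_n$ is the softmax normalizer. Give it the value $(1/x_{n-j},\,c_{j+1},\,c_j)$. For $n\ge k$ the head outputs
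$$\frac1{Z_n}\big(k+1,\ h_{n+1},\ h_n\big).$$

**MLP.** One normalization cancels $Z_n$ and produces the unit vector along $(k+1,h_n)$. The constant first coordinate ensures that this direction determines $h_n$.

**Layer Two.** The query $(k+1,h_{T+1})/Z_T$ selects the positions with $h_i=h_{T+1}$. With random coefficients from a range of size $T/\delta$, these are exactly the positions in $\mathcal I$, except with probability $\delta$. App. A gives the full proof, including the positions $i<k$ and the rounding errors. ∎

## 4 Main Result: The Optimal Two-Layer Single-Head Construction

The coefficients $c_j$ may also be vectors. A collision-free code can therefore be spread over as many coordinates as we wish.

**Theorem 3 (Two-layer, single-head tradeoff).** *For every $m\in[k]$, there is a two-layer, single-head transformer, with one MLP sublayer, that represents the conditional $k$-gram with*
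$$d=S+3m+2\qquad\text{and}\qquad p=O\Big(\log T+\frac{k\log S}{m}\Big).$$

**Remark 2 (Three choices of $m$).**

- With $m=\min\{k,\lceil\log S\rceil\}$, we keep the precision of Theorem 1 and reduce the dimension to $S+O(\log S)$.
- With $m=\min\{k,S\}$, the dimension is at most $4S+2$, and the term $k$ in the precision becomes $k(\log S)/S$.
- With $m=\lceil k\log S/\log T\rceil$, the precision is $O(\log T)$ and the dimension is $S+O(\lceil k\log S/\log T\rceil)$. At this precision, the two-layer construction in [16] uses $k$ heads and dimension $\Theta(kS)$. When $S^k\le T$, our dimension is $S+5$.

*Proof sketch.* Split the lags into $m$ groups. Use the construction of Sec. 3 with $c_j\in\mathbb Z^m$, chosen so that coordinate $g$ of $h_i$ lists the symbols of group $g$ in base $S$. The codes are integer vectors of norm at most $R=\mathrm{poly}(T)\,S^{k/m}$. Distinct codes have cosine at most $1-1/(2R^4)$, so $O(\log R)$ bits separate them. See App. A. ∎

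It may seem evident that a position must store its whole context, and so needs $k\log S$ bits. Theorem 6 below shows that this is false in general. It is, however, the true cost at depth two.

**Theorem 4 (Lower bound).** *Let $k\ge5$ and $T\ge3k^2S$. Suppose a two-layer transformer of dimension $d$, with at most $H$ heads per layer, represents the conditional $k$-gram with $p$ bits and error $\varepsilon$.*

*(a) If $\varepsilon<1/4$, then $Hd\,(p+\log T)=\Omega(k\log S)$. This remains true if the MLPs and the read-out are arbitrary position-wise maps, and the scores and values depend arbitrarily on the positions involved.*

*(b) If $\varepsilon\le1/T$, then $d\ge S-1$ and $p\ge\log T$.*

*Proof sketch.* Alice holds a list of words, placed early in the sequence. Bob holds one word, placed at the end, and the output tells him whether it is on the list. Alice can answer all of Bob's possible first-layer queries in advance. If her list is long, this message says little about any one entry. The second layer allows only one short question and one short answer, and a counting argument shows that these must nearly identify Bob's word. Part (b) follows by examining the read-out. See App. B. ∎

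**Corollary 5 (Optimal precision).** *Let $k\ge5$, $T\ge3k^2S$ and $d\ge2S+3$. The least precision with which a two-layer, single-head transformer of dimension at most $d$ represents the conditional $k$-gram is*
$$\Theta\Big(\log T+\frac{k\log S}{d}\Big).$$
*The least value of the product of dimension and precision is $\Theta(k\log S+S\log T)$.*

*Proof.* Apply Theorem 3 with $m=\min\{k,\lfloor(d-S-2)/3\rfloor\}$. Either $m\ge d/14$, or $m=k$ and the precision is $O(\log T)$. Taking $d=2S+3$ gives the upper bound on the product. Theorem 4 gives both lower bounds. ∎

**Note.** Theorem 1 counts bits per parameter. Theorem 4(a) also holds in that sense, with exact arithmetic, provided there are $O(1)$ MLP sublayers and no vector of norm below $2^{-p}$ is normalized (App. B.4).

## 5 Beyond Two Layers

A deeper model can refer to a block of symbols by the position where that block first occurred. This takes $O(\log T)$ bits, however long the block is.

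**Theorem 6 (Depth–precision tradeoff).** *For $2\le L\le\lceil\log k\rceil$, there is a transformer with $2L$ layers and dimension $S+6L+1$ that represents the conditional $k$-gram with $O(Lk^{1/L}\log T)$ bits. It has two heads in the first layer and one in every other layer.*

*Proof sketch.* Following [10], we name longer and longer blocks. One layer packs about $k^{1/L}$ names into a code. The next finds the earliest position with the same code, and this position becomes the name of the longer block. After $L-1$ such stages, the construction of Sec. 4 finishes the computation. See App. C. ∎

**Remark 3 (Depth separation).** Take $S=2$ and $T=6k^2$. Two layers require $Hdp=\Omega(k)$. Four layers achieve $Hdp=O(\sqrt k\log k)$, and $O(\log k)$ layers achieve $Hdp=O(\log^3k)$.

## 6 Conclusion

Storing symbols in the attention weights lets one head compute many filters. This yields a two-layer, single-head representation of the conditional $k$-gram whose dimension–precision tradeoff is optimal up to constants. Its linear cost in $k$ disappears on typical inputs and shrinks polynomially with two more layers.

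Our results concern representation and make no claim about training. We leave open whether three layers can beat the two-layer bound, and what the optimal tradeoff is when $T<3k^2S$.

---

# Appendix

## A Two-Layer Single-Head Construction

### A.1 From Exact to Finite Precision

An *ideal run with gap $\Gamma$* is a forward pass in exact arithmetic, except that each softmax may discard positions whose score is at least $\Gamma$ below the largest score in its row.

Such a run is *$M$-bounded* if:

- $M\ge\max\{d,H,T+1\}$;
- all parameters and residual entries lie in $[-M,M]$;
- every argument of $\mathrm{LN}$ has norm at least $1/M$.

**Lemma 1 (Stability).** *There is a constant $c$ with the following property. Suppose a transformer with real parameters and $D$ sublayers has an $M$-bounded ideal run with gap $\Gamma$ on some input. Let $p,\Gamma\ge cD\log M$, and round the parameters to multiples of $2^{-p}$. Then in every $p$-bit run on that input, all parameters and intermediate numbers lie in $[-2^p,2^p]$, and the output is within $1/(2T)$ of the ideal output.*

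*Proof.* Put $\eta=2^{-p}+e^{-\Gamma}$. Let $\Delta_t$ be $\eta$ plus the largest difference between corresponding residual entries of the two runs after $t$ sublayers. Then $\Delta_0\le3\eta$. Suppose $\Delta_t\le1$, and consider the next sublayer or the read-out.

Each score, and each entry of a query, key, value, pre-activation or logit vector, is a sum of $M^{O(1)}$ products of at most four factors. Each factor is a parameter, a residual entry or an inserted error. It has size at most $M+1$ and differs between the runs by at most $\Delta_t$. So these numbers have size $M^{O(1)}$ and differ by $M^{O(1)}\Delta_t$.

For the attention weights, we have $\|\mathrm{softmax}(z)-\mathrm{softmax}(z')\|_1\le2\|z-z'\|_\infty$. Discarding positions contributes at most $2Me^{-\Gamma}$ in $\ell_1$, and inserted errors contribute at most $M2^{-p}$. Hence the head outputs have size $M^{O(1)}$ and differ by $M^{O(1)}\Delta_t$.

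For an MLP sublayer, ReLU is 1-Lipschitz and
$$\|\mathrm{LN}(v')-\mathrm{LN}(v)\|_2\le\frac{2\|v'-v\|_2}{\|v\|_2}\le2M\|v'-v\|_2,$$
where $v$ is the argument in the ideal run.

Thus, for a constant $c_0$, all intermediate numbers are at most $M^{c_0}$ in size and $\Delta_{t+1}\le M^{c_0}\Delta_t$. For large $c$ we have $3M^{c_0(D+1)}\eta\le1/(2T)$ and $M^{c_0}\le2^p$. The claim follows by induction. ∎

### A.2 One Head Computes Many Filters

We say that the residual vectors *carry* integers $a_0,\dots,a_T\in[A]$ if the first $S$ coordinates of $y_i$ equal $e_{x_i}$, and $\ln a_i$ and $1/a_i$ are fixed linear functions of $y_i$. The constant $1$ is then also a linear function of $y_i$, namely the sum of its first $S$ coordinates.

The embedding $\mathrm{Emb}(s)=(e_s,0)$ carries $a_i=x_i$. Other sequences $a$ are needed only in App. C.

**Lemma 2 (Filter head).** *Suppose the residual vectors carry $a$. Let $J\ge0$ and $f_0,\dots,f_J\in\mathbb R^q$. There is a head whose output at position $n$, in an ideal run with gap $\Gamma$, is*
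$$\frac1{Z_n}\Big(\nu_n,\ \sum_{j=0}^{\min(n,J)}a_{n-j}f_j\Big),\qquad\text{where}\quad\nu_n=\min(n,J)+1,\quad Z_n=\sum_{j=0}^{\min(n,J)}a_{n-j},$$
*in any $q+1$ prescribed coordinates, and zero elsewhere. Moreover, $\nu_n/Z_n\ge1/A$.*

*Proof.* Set $W_Qy_n=e_1$ and $W_Ky_i=(\ln a_i)e_1$. Set $\mathbf p^K_j=(\Gamma+\ln A)e_1$ for $j\le J$, and $\mathbf p^K_j=0$ otherwise.

Lags up to $J$ score at least $\Gamma+\ln A$, and larger lags score at most $\ln A$. Discarding the latter leaves $\mathrm{att}_{n,n-j}=a_{n-j}/Z_n$.

In the prescribed coordinates, set $W_Vy_i=(1/a_i,0)$ and $\mathbf p^V_j=(0,f_j)$ for $j\le J$. Set $\mathbf p^V_j=0$ for $j>J$. Summing over $j$ gives the formula. Finally, $Z_n\le A\nu_n$. ∎

### A.3 Context Codes

Fix integers $J\in[T]$ and $C\ge1$, and vectors $c_1,\dots,c_{J-1}\in\{0,\dots,C\}^m$. Put
$$c_J=J(J+1)AC\,e_1,\qquad h_i=\sum_{j=1}^{\min(i,J)}a_{i-j}c_j\quad(0\le i\le T+1),\qquad R=3(m+1)J^2A^2C.$$
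The large last coefficient will exclude positions with an incomplete context.

Write $i\sim i'$ if
$$i,i'\ge J,\qquad a_{i-J}=a_{i'-J},\qquad\text{and}\qquad\sum_{j=1}^{J-1}(a_{i-j}-a_{i'-j})c_j=0 .$$

**Lemma 3 (Separation).** *Let $v=(\nu,h_i)$ and $u=(\nu',h_{i'})$, where $\nu,\nu'\in[J+1]$.*

*(i) Both vectors have norm at most $R$. Either they are parallel, or $\cos(u,v)\le1-1/(2R^4)$.*

*(ii) Suppose that $i'\ge J$, and that $\nu=\nu'$ if $i\ge J$. Then $u$ and $v$ are parallel if and only if $i\sim i'$.*

*Proof.* (i) All entries are nonnegative integers of size at most $3J^2A^2C$. If the vectors are not parallel, then $\|u\|^2\|v\|^2-\langle u,v\rangle^2$ is a positive integer. Hence $2(1-\cos)\ge1-\cos^2\ge R^{-4}$.

(ii) The lags below $J$ contribute a number in $[0,JAC)$ to the first coordinate $h_i(1)$. If $i<J$, then
$$h_i(1)/\nu<JAC\le h_{i'}(1)/\nu',$$
so the vectors are not parallel.

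If $i\ge J$, they are parallel exactly when $h_i=h_{i'}$. Since $a_{i-J}=\lfloor h_i(1)/(J(J+1)AC)\rfloor$, this is equivalent to $i\sim i'$. ∎

### A.4 Construction

**Lemma 4 (Matching codes).** *Suppose the residual vectors carry $a$ and have $3m+2$ coordinates that are always zero. There are two single-head layers, with one MLP sublayer between them, and a read-out with the following property. Whenever $\mathcal I'=\{i\le T:i\sim T+1\}$ is nonempty, an ideal run with gap $\Gamma$ outputs*
$$\frac1{|\mathcal I'|}\sum_{i\in\mathcal I'}e_{x_i}+\frac{e_{x_T}}{2T}.$$

*Proof.* **Layer 1.** Apply Lemma 2 with $f_j=(c_{j+1},c_j)$, where $c_0=c_{J+1}=0$. The head writes $(\nu_n,h_{n+1},h_n)/Z_n$ into $2m+1$ of the free coordinates. Define
$$u_n=(\nu_n,h_{n+1}),\qquad v_n=(\nu_n,h_n).$$

**MLP.** Take $b=0$, and let $W$ copy $v_n/Z_n$ into the remaining $m+1$ free coordinates. This vector is nonnegative and has norm at least $1/A$. The sublayer therefore writes $v_n/\|v_n\|$ there.

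**Layer 2.** Set the positional encodings to zero, and let $\kappa=2AR^4\Gamma$. Take the query $\kappa u_n/Z_n$ and the key $v_i/\|v_i\|$. At $n=T$, position $i$ has score
$$\kappa\,\frac{\|u_T\|}{Z_T}\cos(u_T,v_i),\qquad\text{where}\quad\frac{\|u_T\|}{Z_T}\ge\frac1A.$$

We have $\nu_i=\nu_T=J+1$ for $i\ge J$, so Lemma 3 applies with $i'=T+1$. The positions in $\mathcal I'$ share the largest score. Every other score is lower by at least $\kappa/(2AR^4)=\Gamma$. Discarding those positions leaves uniform attention on $\mathcal I'$.

**Output.** Let the value be $2Te_{x_i}$, written to the first $S$ coordinates. Let $W_o$ read these coordinates and divide by $2T$, and let $b_o=0$. The residual connection accounts for the term $e_{x_T}/(2T)$. ∎

**Choice of $\Gamma$.** In all our applications, $A,J,m,d=O(T)$ and $D=O(\log T)$. All parameters and residual entries are bounded by a fixed polynomial in $T$, $C$ and $\Gamma$, and every argument of LN has norm at least $1/A$.

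Take $\Gamma=\max\{TC,\Gamma_0\}$ for a large constant $\Gamma_0$. The ideal runs are then $M$-bounded with $M=\Gamma^{O(1)}$, so $cD\log M=O(\log^2\Gamma)\le\Gamma$. By Lemma 1, precision
$$p=O\big(D\log(TC)\big)\tag{1}$$
adds an error of at most $1/(2T)$. The total error is therefore at most $1/T$ on every admissible input for which $\mathcal I'=\mathcal I$.

### A.5 Proofs of Theorems 2 and 3

Use $\mathrm{Emb}(s)=(e_s,0)\in\mathbb R^{S+3m+2}$, and apply Lemma 4 with $a=x$, $A=S$ and $J=k$. There are $D=3$ sublayers, and $\mathcal I\subseteq\mathcal I'$ always holds. It remains to choose $c_1,\dots,c_{k-1}$.

*Proof of Theorem 3.* Let $\beta=\lceil k/m\rceil$. For $j<k$, write $j-1=(g-1)\beta+t$ with $g\in[m]$ and $0\le t<\beta$, and set $c_j=S^te_g$. We may take $C=S^{\beta-1}\le S^{k/m}$.

If $\sum_t\delta_tS^t=0$ for integers with $|\delta_t|<S$, then all $\delta_t$ vanish. Otherwise the nonzero $\delta_t$ of least index would be divisible by $S$. Applying this in each coordinate shows that $i\sim T+1$ forces the two contexts to be equal. Thus $\mathcal I'=\mathcal I$ on every input, and (1) gives the stated precision. ∎

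*Proof of Theorem 2.* Let $m=1$ and $C=\lceil T/\delta\rceil$. Draw $c_1,\dots,c_{k-1}$ independently and uniformly from $\{0,\dots,C\}$.

Fix an input and a position $i\notin\mathcal I$ with $k\le i\le T$. If $x_{i-k}\ne x_{T+1-k}$, then $i\notin\mathcal I'$. Otherwise the contexts differ at some lag $j<k$. Given the other coefficients, at most one value of $c_j$ makes $i\sim T+1$.

A union bound gives $\Pr[\mathcal I'\neq\mathcal I]\le T/(C+1)\le\delta$. Averaging over $\mathcal D$, some fixed choice of coefficients has $\mathcal I'=\mathcal I$ with $\mathcal D$-probability at least $1-\delta$. Now apply (1). ∎

## B Lower Bound

### B.1 The Hard Inputs

Let $\mathcal W$ be the set of words $w\in[S]^k$ such that $w_1=w_2=1$, $w_k=2$, and $w_t=2$ for every odd $t\ge3$. There are $\lfloor(k-3)/2\rfloor\ge k/6$ free letters, so
$$\log|\mathcal W|\ge\frac k6\log S.\tag{2}$$

For words $w^1,\dots,w^r,w\in\mathcal W$ and labels $s_1,\dots,s_r\in[S]$, consider the sequence
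$$2\cdots2\ \ w^1s_1\ \ w^2s_2\ \cdots\ w^rs_r\ \ w,\tag{3}$$
padded on the left to length $T+1$.

Every free letter lies between two 2s, and every label follows a 2. Hence the string $112$ occurs only at the start of a displayed word. It follows that $\hat\pi_k$ is the empirical distribution of the labels $s_t$ with $w^t=w$.

### B.2 Proof of Theorem 4(a)

Let $N=(2k+1)S$. Alice holds a list $\alpha=(w^1,\dots,w^N)\in\mathcal W^N$, and Bob holds a word $w\in\mathcal W$. They form the sequence
$$\underbrace{2\cdots2\ \ w^1\,2\ \cdots\ w^N\,2}_{\text{Alice}}\ \ \underbrace{w\ 1\ w}_{\text{Bob}}.$$
It fits because $N(k+1)+2k\le3k^2S\le T$. Bob's first copy of $w$ makes it admissible.

If $w$ occurs $t$ times in $\alpha$, then $\hat\pi_k(2)=t/(t+1)$. So in every $p$-bit run, output coordinate 2 exceeds $1/4$ if and only if $w$ occurs in $\alpha$.

**Summarizing a head.** Fix a head and a query at one of Bob's positions. Let $z_i$ be the scores of Alice's positions, and put $\zeta=\ln\sum_ie^{z_i}$. Let $\mu$ be the average of her values with weights proportional to $e^{z_i}$. Define $\zeta'$ and $\mu'$ in the same way from Bob's visible positions. The head output is
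$$\sigma(\zeta-\zeta')\,\mu+\big(1-\sigma(\zeta-\zeta')\big)\,\mu',\qquad\sigma(z)=\frac1{1+e^{-z}}.$$

Alice's *summary* is $(\zeta,\mu)$ rounded to the nearest multiples of $2^{-2p-1}$. The function $\sigma$ is $\frac14$-Lipschitz, and $\|\mu\|_\infty,\|\mu'\|_\infty\le2^p$. Using the summary therefore changes each entry of the head output by at most
$$2^{-2p-2}+\tfrac14\cdot2^{-2p-2}\cdot2^{p+1}\le2^{-p}.$$

Since $|\zeta|\le2^p+\ln(T+1)$, a summary takes $O(d(p+\log T))$ bits. Fix $B=O(Hd(p+\log T))$ large enough to encode $H$ summaries, and also large enough to encode a residual vector rounded to multiples of $2^{-p}$.

**The protocol.** By causality, Alice can compute the residual vectors at her own positions without help. The players exchange three messages.

1. A first-layer query depends only on its position and the symbol there. For each of Bob's $2k+1$ positions, and each symbol that can occur at it, Alice sends the summaries of all first-layer heads. We pad this message to $NB$ bits.
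2. Bob completes the first layer at all his positions. He rounds $y_T$ to multiples of $2^{-p}$ and sends it, using $B$ bits.
3. Alice sends the second-layer summaries for position $T$, using $B$ bits. Bob computes the output.

Every error introduced is allowed by Definition 3. The players have thus carried out a $p$-bit run, and Bob learns whether $w$ occurs in $\alpha$.

**Counting.** Some first message is shared by a family $\mathcal F$ of at least $|\mathcal W|^N2^{-NB}$ lists. Let $\mathcal U$ be the set of words that occur in some list of $\mathcal F$. Since $\mathcal F\subseteq\mathcal U^N$,
$$|\mathcal U|\ge2^{-B}|\mathcal W|.\tag{4}$$

For each $w\in\mathcal U$, choose a list $\alpha(w)\in\mathcal F$ that contains $w$. Let $\tau(w)$ be the pair of second and third messages on the input $(\alpha(w),w)$.

Suppose $\tau(w')=\tau(w)$, and run the protocol on $(\alpha(w),w')$. The first message is the fixed one. Bob's message depends only on $w'$ and the first message, so it is the one in $\tau(w')$. Alice's reply depends only on $\alpha(w)$ and Bob's message, so it is the one in $\tau(w)$. Bob therefore sees exactly what he sees on $(\alpha(w'),w')$, and he accepts. By correctness, $w'$ occurs in $\alpha(w)$.

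Each value of $\tau$ is thus taken by at most $N$ words, so $|\mathcal U|\le N2^{2B}$. Together with (2) and (4), this gives
$$3B+\log N\ge\frac k6\log S.$$
Since $N\le T$, the bound follows.

The proof used only that the MLPs and the read-out act position-wise, that a score is a function of $(n,i,y_n,y_i)$, and that a value is a function of $(n,i,y_i)$. This gives the stated generality. ∎

### B.3 Proof of Theorem 4(b)

For $s\in[S]$, take the sequence (3) with $r=2S$ and all words equal. Use each symbol once as a label, and use $s$ a further $S$ times. Then
$$\hat\pi_k=\tfrac1{2S}\mathbf 1+\tfrac12e_s.$$
Since $\varepsilon\le1/T<1/(4S)$, every output entry is positive. So in every $p$-bit run, the logit vector is itself within $\varepsilon$ of $\hat\pi_k$.

Let $\lambda_s$ be the logit vector of the error-free run. Form the matrix with columns $\lambda_s-\lambda_S$ for $s<S$, and keep its first $S-1$ rows. It equals $\frac12I+E$, where every entry of $E$ is at most $2\varepsilon$ in size. Then $\|E\|_2\le2\varepsilon(S-1)<\frac12$, so the matrix is invertible. The vectors $\lambda_s-\lambda_S$ lie in the range of $W_o$, and hence $d\ge S-1$.

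Finally, adding $2^{-p}$ to one logit and subtracting $2^{-p}$ from it both give $p$-bit runs. Therefore $2\cdot2^{-p}\le2\varepsilon$, and $p\ge\log T$. ∎

### B.4 Bits per Parameter

We justify the note in Sec. 4. Let $k\ge5$ and $T\ge3k^2S$. Consider a two-layer transformer as in Definition 2, with $O(1)$ sublayers and parameters in $[-2^p,2^p]$. Suppose that on every admissible input, in exact arithmetic, it has error at most $1/T$ and normalizes only vectors of norm at least $2^{-p}$.

Its exact runs are ideal runs with any gap, and they are $M$-bounded for $M=(2^pdHT)^{O(1)}$. By Lemma 1, its rounded version represents the conditional $k$-gram with $O(p+\log(dHT))$ bits and error $3/(2T)<1/4$.

If $dH\le T$, Theorem 4(a) gives $Hd(p+\log T)=\Omega(k\log S)$. If $dH>T\ge3k^2S$, this bound is immediate.

## C Deeper Construction

We prove Theorem 6. Put
$$r=\lceil k^{1/L}\rceil,\qquad k_\ell=\min\{r^\ell,k\},\qquad A=T+1,\qquad C=A^r.$$
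Thus $k_0=1$, $k_L=k$ and $k_{\ell+1}\le rk_\ell$.

### C.1 Names

Call $a_0,\dots,a_T\in[A]$ *level-$\ell$ names* if, for all $n'\ge k_\ell-1$ and all $n$,
$$a_n=a_{n'}\iff n\ge k_\ell-1\ \text{ and }\ x_{n-k_\ell+1:n}=x_{n'-k_\ell+1:n'}.\tag{5}$$
The symbols $x_n$ are level-0 names.

Given level-$\ell$ names, use the code of App. A.3 with $m=1$ and $J=k_{\ell+1}-k_\ell+1$. Set $c_{1+tk_\ell}=A^t$ for each $t\ge0$ with $1+tk_\ell<J$. Such $t$ are less than $r$, so $A^t\le C$. Set the other coefficients below $J$ to zero.

**Lemma 5.** *For $i'\ge k_{\ell+1}$ and any $i$, we have $i\sim i'$ if and only if $i\ge k_{\ell+1}$ and $x_{i-k_{\ell+1}:i-1}=x_{i'-k_{\ell+1}:i'-1}$.*

*Proof.* By the digit argument of App. A.5 in base $A$, the relation $i\sim i'$ says that $i\ge J$ and that $a_{i-j}=a_{i'-j}$ at the lag $j=J$ and at all lags $j=1+tk_\ell<J$.

For each such lag we have $i'-j\ge k_\ell-1$, so (5) applies. At $j=J$ it forces $i-J\ge k_\ell-1$, that is, $i\ge k_{\ell+1}$. For such $i$, the names at lag $j$ agree exactly when the symbols at lags $j,\dots,j+k_\ell-1$ agree. The union of these intervals is $[k_{\ell+1}]$. ∎

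### C.2 Construction

**Positions.** Uniform causal attention can recover absolute position, as observed in [12]. Here we need the pair
$$\phi(n)=\big(\ln(n+1),\ 1/(n+1)\big).$$
Give the extra first-layer head $W_Q=W_V=0$. Set $\mathbf p^V_0=\phi(0)$, and $\mathbf p^V_j=(j+1)\phi(j)-j\phi(j-1)$ for $j\ge1$. Its attention is uniform and the sum telescopes. It therefore writes $\phi(n)$ into two fresh coordinates.

**From level $\ell$ to level $\ell+1$.** Suppose the residual vectors carry level-$\ell$ names. We use two layers and six fresh coordinates.

In the first layer, apply Lemma 2 with $J-1$ in place of $J$ and with $f_j=c_{j+1}$. The head writes $g_n/Z_n$, where
$$g_n=\big(\min(n+1,J),\ h_{n+1}\big).$$
As in Lemma 4, one MLP sublayer writes $\hat g_n=g_n/\|g_n\|$.

In the second layer, let $\kappa'=2R^4\Gamma(T+1)$. Set $W_Qy_n=(\kappa'\hat g_n,1)$, $W_Ky_i=(\hat g_i,0)$ and $\mathbf p^K_j=(0,0,\Gamma j)$. Position $i$ then has score
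$$\kappa'\langle\hat g_n,\hat g_i\rangle+\Gamma(n-i).$$

Let $i(n)\le n$ be the earliest position with $\hat g_{i(n)}=\hat g_n$. Its score is at least $\kappa'$. Later positions with the same unit vector score at least $\Gamma$ less. By Lemma 3(i), all remaining positions score at most
$$\kappa'-\Gamma(T+1)+\Gamma T=\kappa'-\Gamma.$$
An ideal run may therefore attend to $i(n)$ alone.

With value $\phi(i)$, the head writes $\phi(i(n))$. The residual vectors now carry $a'_n=i(n)+1$.

By construction, $a'_n=a'_{n'}$ exactly when $g_n$ and $g_{n'}$ are parallel. For $n'\ge k_{\ell+1}-1$, Lemma 3(ii) makes this equivalent to $n+1\sim n'+1$. By Lemma 5, the $a'_n$ are level-$(\ell+1)$ names.

**Last two layers.** After $L-1$ stages, the residual vectors carry level-$(L-1)$ names. Apply Lemma 4 with the code of App. C.1 for $\ell=L-1$. Lemma 5 with $i'=T+1$ gives $\mathcal I'=\mathcal I$.

**Size.** The transformer has $2L$ layers and $D=3L=O(\log T)$ sublayers. Its dimension is
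$$S+2+6(L-1)+5=S+6L+1.$$
Its parameters and residual entries are bounded by a fixed polynomial in $T$, $C$ and $\Gamma$, and every argument of LN has norm at least $1/A$. Hence (1) applies, and
$$p=O\big(L\log(TC)\big)=O\big(Lk^{1/L}\log T\big).\qquad∎$$
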